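\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\e{\epsilon}
\def\F{\mathcal{F}}
\def\C{\mathcal{C}}
\def\X{\mathcal{X}}
\def\se{\mathrm{se}}
\def\one{\mathbf{1}}
\def\Var{\mathrm{Var}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent{\bf #1}:\quad}{\hfill$\square$\medskip}

\title{The limit laws of the jackknife variance estimator for statistics that need not be smooth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The joint limit laws of a symmetric statistic and its jackknife standard error are determined, assuming only that single observations have negligible effect and that the standard error is uniformly integrable. They are exactly the laws that satisfy a Gaussian isoperimetric inequality, and all of them already arise from smooth functions of a mean and the infinitesimal jackknife. Consequently, whenever the standard error concentrates at its expectation, the jackknife interval covers the median of the statistic with at least its nominal probability in the limit. Neither consistency nor asymptotic normality is needed. For convex functionals with bounded influence, the two jackknives are shown to be equivalent, and one-sided intervals to be valid, at almost all sample sizes.
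\end{abstract}

\section{Introduction}

This paper is about the large-sample behavior of a statistic $T_n$ and its jackknife standard error $\se_n=(v_{jack}/n)^{1/2}$ when nothing is known about the form of the statistic. Center $T_n$, divide $T_n$ and $\se_n$ by a common scale, and suppose that the pair converges in law to $(W,S)$. Assume that, on this scale, deleting any one observation has negligible effect and the standard error is uniformly integrable. We prove that the laws that arise in this way are precisely those with $S\ge0$, $\EE S<\infty$ and
\begin{equation}\label{iso}
 \EE\big[S\,\one\{W\in B\}\big]\ \ge\ \int_B I(F(t))\,dt
 \qquad\text{for all Borel } B\subset\RR .
\end{equation}
Here $F$ is the cdf of $W$, and $I=\varphi\circ\Phi^{-1}$, where $\varphi$ and $\Phi$ are the standard normal density and cdf. Every such law is attained by smooth functions of a sample mean, for which $v_{jack}$ may be replaced by the infinitesimal jackknife estimator $v_{ijack}$. Equality in (\ref{iso}) forces $T_n$ to be, asymptotically, a monotone function of a sample mean.

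The question comes from the way the jackknife is used. It is most attractive when a statistic is too complicated to analyze, and its user then reports $T_n\pm1.96\,\se_n$ without knowing whether $T_n$ is nearly normal or $v_{jack}$ is consistent. From (\ref{iso}) it follows that, if
\begin{equation}\label{stable}
 \frac{\se_n}{\EE\,\se_n}\ \longrightarrow\ 1
 \qquad\text{and}\qquad
 \frac{\max_i|T_{ni}-T_n|}{\se_n}\ \longrightarrow\ 0
\end{equation}
in probability, where the $T_{ni}$ are the leave-one-out values, then
\begin{equation}\label{cover}
 \liminf_{n\to\infty}\ \PP\big(|T_n-\mathrm{median}(T_n)|\le z\,\se_n\big)\ \ge\ 2\Phi(z)-1
\end{equation}
for every $z>0$. The target is the median of $T_n$ because a standard error says nothing about bias.

Earlier results are mainly of two kinds. The first kind assumes that $T_n$ is close to a linear statistic and concludes that $v_{jack}$ is consistent; see Parr (1985), Shao and Wu (1989), Shao (1993) and, for U-statistics of growing order, Juergens (2025). Under smoothness conditions one can also compare the two jackknives (Beran (1984), Giordano et al.\ (2019)). Our starting point is Gottlieb (2003), who proved their equivalence for functionals with a H\"older continuous first derivative and observed, for functions of the mean, that it persists when the variance estimators are not asymptotically normal. This leads one to ask how much of the possible behavior of the jackknife is displayed by functions of the mean. At the level of the pair $(W,S)$, the answer is all of it.

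The second kind applies to every statistic. Efron and Stein (1981) proved that the jackknife variance is biased upward. Their inequality has been refined by Rhee and Talagrand (1986) and Bousquet and Houdr\'e (2019), and it has exponential analogues (Boucheron, Lugosi and Massart (2003)). These bound variances, moments or tails, but do not justify the normal quantile in (\ref{cover}). For the particular case of clustered regression with normal errors, Hansen (2022) bounds the coverage of jackknife intervals in terms of the Cauchy distribution.

Inequality (\ref{iso}) is a distributional form of the Efron--Stein theorem, and the converse shows that no further constraint on $(W,S)$ exists. For example, if $W$ is normal with variance $\sigma^2$, then (\ref{iso}) reads
\[
 \EE[S\mid W]\ \ge\ \sigma .
\]
So the standard error itself is biased upward, and it remains so given the value of the statistic. The sample median, the textbook case of inconsistency, turns out to be a case of equality.

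Our methods come from Gaussian isoperimetry. For a smooth function $W$ of a Gaussian vector, with $S$ the length of its gradient, (\ref{iso}) is a well-known consequence of the coarea formula and the theorem of Sudakov and Tsirelson (1974) and Borell (1975). We adapt the proof of that theorem by Bobkov (1997), in the martingale form found in Barthe and Maurey (2000). Bobkov and G\"otze (1999) have related discrete inequalities. The additional observation needed here is that the Helmert contrasts of the leave-one-out values project onto the martingale differences of the statistic. Our result on equality is an analogue of those of Carlen and Kerce (2001) and Mossel and Neeman (2015). Like Eldan (2015), we recognize a half-space by the size of its linear projection.

Section~\ref{defs} fixes the notation. Section~\ref{arb} proves (\ref{iso}) and (\ref{cover}), and Section~\ref{mean} treats the converse and the case of equality. Section~\ref{convex} applies the theory to convex functionals with bounded influence. At almost all sample sizes, the two jackknives are then equivalent without differentiability, and a one-sided form of (\ref{cover}) holds without (\ref{stable}).

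\section{Background and definitions}\label{defs}

Let $x_1,\dots,x_n$ be iid with law $p$ on a measurable space $\X$. Write $\e_n$ for their empirical measure and $\e_{ni}$ for the empirical measure of the sample with $x_i$ removed. A {\it statistic} is a pair of measurable symmetric real functions, one of $n$ and one of $n-1$ observations. We denote its values by $T_n=T(\e_n)$ and $T_{ni}=T(\e_{ni})$. Unless we say otherwise, $\X$, $p$ and $T$ may all depend on $n$, and $n$ may run through any sequence of sample sizes that tends to infinity.

A dot in place of an index denotes the average over that index. The sample variance of the pseudovalues $nT_n-(n-1)T_{ni}$ is
\[
 v_{jack}\ =\ (n-1)\sum_{i=1}^n (T_{ni}-T_{n\cdot})^2 ,
\]
and $\se_n=(v_{jack}/n)^{1/2}$. If $T$ is a functional with influence function $\phi_q$ at $q$, the infinitesimal jackknife estimator of Jaeckel (1972) is $v_{ijack}=n^{-1}\sum_i\phi_{\e_n}(x_i)^2$.

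Given constants $a_n>0$ and $b_n$, put
\[
 W_n=\frac{T_n-b_n}{a_n},\qquad W_{ni}=\frac{T_{ni}-b_n}{a_n},\qquad
 S_n=\frac{\se_n}{a_n},\qquad \Delta_n=\max_i|W_{ni}-W_n| .
\]
Thus $S_n^2=\frac{n-1}{n}\sum_i(W_{ni}-W_{n\cdot})^2$, which equals $v_{jack}$ when $a_n=n^{-1/2}$. We call the statistics {\it tame} (on the scale $a_n$) if
\[
 \Delta_n\to0\ \text{ in probability}\qquad\text{and}\qquad \{S_n\}\ \text{ is uniformly integrable.}
\]
Condition (\ref{stable}), in which $0<\EE\,\se_n<\infty$ is understood, implies tameness with $a_n=\EE\,\se_n$. Indeed, $S_n\to1$ in $L^1$ by Scheff\'e's lemma.

The law of a pair $(W,S)$ in $\RR\times[0,\infty)$ is {\it admissible} if $\EE S<\infty$ and (\ref{iso}) holds. The function $I$, with $I(0)=I(1)=0$, is continuous on $[0,1]$ and bounded by $1$. On $(0,1)$ it is smooth and positive, and $II''=-1$. The letter $Z$ denotes a standard normal variable, and
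\[
 \psi(u)\ =\ \min\{t:F(t)\ge\Phi(u)\},
\]
so that $\psi$ is nondecreasing and $\psi(Z)$ has the law of $W$. Finally, $\F_j$ is the $\sigma$-field generated by $x_1,\dots,x_j$.

\section{Arbitrary statistics}\label{arb}

\begin{theorem}\label{main}
If the statistics are tame and $(W_n,S_n)$ converges in law, then the limit is admissible. If they are tame and $b_n$ is a median of $T_n$, then $(W_n,S_n)$ is tight.
\end{theorem}

We first prove an inequality for fixed $n$. Let $G:\X^{n-1}\to[0,1]$ be measurable and symmetric, and let $G_i$ be its value at the sample with $x_i$ removed. Put
\[
 M_j=\EE[G_n\mid\F_j],\qquad d_j=M_j-M_{j-1},\qquad \Gamma=\max_{i,l}|G_i-G_l| .
\]

\begin{lemma}\label{finite}
We have
\begin{equation}\label{cubes}
 \sum_{j=1}^{n-1}\EE|d_j|^3\ \le\ 2\|\Gamma\|_2 .
\end{equation}
If $G$ takes values in $[\eta,1-\eta]$ with $\eta>0$, then for $0\le k\le n-2$ and every random variable $c$,
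\begin{equation}\label{bobkov}
 \EE I(M_k)\ \le\ \EE I(G_n)+\EE\Big(\sum_{i>k}(G_i-c)^2\Big)^{1/2}+C_\eta\|\Gamma\|_2 ,
\end{equation}
where $C_\eta$ depends only on $\eta$.
\end{lemma}

\begin{proof}
For $1\le j\le n-1$ let
\[
 H_j\ =\ \frac1{n-j}\sum_{i>j}G_i\ -\ G_j .
\]
Since the data are iid, $\EE[G_i\mid\F_j]=M_j$ for $i>j$, and $\EE[G_j\mid\F_j]=M_{j-1}$. Hence
\begin{equation}\label{project}
 \EE[H_j\mid\F_j]\ =\ d_j .
\end{equation}
As $|H_j|\le\Gamma$, Doob's inequality gives $\|\max_j|d_j|\,\|_2\le2\|\Gamma\|_2$. The sum $V=\sum_jd_j^2$ satisfies
\[
 \EE V^2\ \le\ 2\sum_j\EE\Big[d_j^2\big(d_j^2+\Var(G_n\mid\F_j)\big)\Big]\ \le\ 4\,\EE V\ =\ 4\,\Var\, G_n\ \le\ 1 .
\]
Now (\ref{cubes}) follows from $\sum_j|d_j|^3\le V\max_j|d_j|$ and the Cauchy--Schwarz inequality.

Because $II''=-1$, the function $d\mapsto(I(m+d)^2+d^2)^{1/2}$ has first derivative $I'(m)$ and second derivative $0$ at $d=0$. So there is a constant $C$, depending only on $\eta$, such that
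\begin{equation}\label{taylor}
 \big(I(m+d)^2+d^2\big)^{1/2}\ \ge\ I(m)+I'(m)d-C|d|^3
\end{equation}
whenever $m$ and $m+d$ lie in $[\eta,1-\eta]$. For $k\le j\le n-1$ define
\[
 Y_j\ =\ \Big(I(M_j)^2+\sum_{k<i\le j}\EE[H_i\mid\F_j]^2\Big)^{1/2}.
\]
Let $j>k$. By (\ref{project}), $Y_j$ is the Euclidean length of the vector whose first coordinate is $(I(M_j)^2+d_j^2)^{1/2}$ and whose other coordinates are $\EE[H_i\mid\F_j]$, $k<i<j$. Take the conditional expectation of this vector given $\F_{j-1}$. By (\ref{taylor}), the first coordinate becomes at least $I(M_{j-1})-C\,\EE[|d_j|^3\mid\F_{j-1}]$. The others become $\EE[H_i\mid\F_{j-1}]$. Jensen's inequality and the triangle inequality therefore give
\[
 \EE[Y_j\mid\F_{j-1}]\ \ge\ Y_{j-1}-C\,\EE[|d_j|^3\mid\F_{j-1}] .
\]
Sum over $j$, and use $Y_k=I(M_k)$, $M_{n-1}=G_n$, (\ref{cubes}) and Jensen's inequality again. This yields
\[
 \EE I(M_k)\ \le\ \EE I(G_n)+\EE\Big(\sum_{k<j<n}H_j^2\Big)^{1/2}+2C\|\Gamma\|_2 .
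\]
Helmert's decomposition of a sum of squares states that
\[
 \sum_{k<j<n}\frac{n-j}{n-j+1}\,H_j^2\ =\ \min_{y\in\RR}\ \sum_{i>k}(G_i-y)^2 .
\]
Since $1-\sqrt{r/(r+1)}\le1/(r+1)$ and $\sum_{r\ge1}(r+1)^{-2}<1$, the triangle inequality shows that
\[
 \Big(\sum_{k<j<n}H_j^2\Big)^{1/2}\ \le\ \Big(\sum_{i>k}(G_i-c)^2\Big)^{1/2}+\Gamma .
\]
This proves (\ref{bobkov}).
\end{proof}

In the next lemma $W$ is allowed to take the values $\pm\infty$. Only the case $s=0$ is needed for Theorem~\ref{main}; positive $s$ will be used in Section~\ref{mean}.

\begin{lemma}\label{limit}
Suppose that the statistics are tame and $(W_n,S_n)\to(W,S)$ in law. Let $f:\RR\to[0,1]$ be smooth, with $f'$ of compact support. Let $0\le s<1$ and $k=\lfloor sn\rfloor$. Then
\[
 \limsup_{n\to\infty}\ \EE I\big(\EE[f(W_{nn})\mid\F_k]\big)\ \le\ \EE I(f(W))+\sqrt{1-s}\ \EE\big[|f'(W)|\,S\big].
\]
\end{lemma}

\begin{proof}
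We may assume that $\eta\le f\le1-\eta$, since the general case follows on replacing $f$ by $\eta+(1-2\eta)f$ and letting $\eta\to0$. Apply (\ref{bobkov}) with $G_i=f(W_{ni})$ and $c=f(W_{n\cdot})$. Then $\Gamma\le\min(1,2\|f'\|_\infty\Delta_n)\to0$ in $L^2$, and $\EE I(G_n)\to\EE I(f(W))$.

The variables $V_i=(G_i-c)^2$ are exchangeable. Conditioning on their sum and using the concavity of the square root, we get
\[
 \EE\Big(\sum_{i>k}V_i\Big)^{1/2}\ \le\ \sqrt{1-k/n}\ \ \EE\Big(\sum_{i=1}^nV_i\Big)^{1/2}.
\]
Let $\omega$ be the modulus of continuity of $f'$, a bounded function. By the mean value theorem,
\[
 \Big(\sum_{i=1}^nV_i\Big)^{1/2}\ \le\ \big(|f'(W_n)|+\omega(\Delta_n)\big)\sqrt{\frac n{n-1}}\ S_n .
\]
By tameness, the expectation of the right side tends to $\EE[|f'(W)|S]$.
\end{proof}

Fix a smooth cdf $K$ with $K(-1)=0$ and $K(1)=1$. For $t\in\RR$ and $r>0$ let
\[
 f_{t,r}(w)\ =\ K\big((t-w)/r\big).
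\]
This function agrees with $\one\{w\le t\}$ when $|w-t|\ge r$.

\medskip
\begin{proof}[Proof of Theorem~\ref{main}]
Suppose that $(W_n,S_n)\to(W,S)$, where $W$ may be infinite, and let $F(t)=\PP(W\le t)$. Uniform integrability gives $\EE S<\infty$. By Lemma~\ref{limit} with $s=0$,
\[
 I\big(\EE f_{t,r}(W)\big)\ \le\ \PP(|W-t|<r)+\EE\big[|f_{t,r}'(W)|\,S\big].
\]
Multiply by a continuous function $h(t)\ge0$ of compact support, integrate over $t$, and let $r\to0$. The left side tends to $\int h\,I(F)\,dt$. The first term on the right contributes at most $2r\|h\|_\infty$. In the second term, $\int h(t)|f'_{t,r}(w)|\,dt\to h(w)$ uniformly in $w$. Therefore
\[
 \int h(t)I(F(t))\,dt\ \le\ \EE[h(W)S],
\]
and (\ref{iso}) follows because both of its sides are Radon measures on $\RR$.

If $b_n$ is a median, consider any subsequential limit with $W\in[-\infty,\infty]$. Then $F(t)\ge1/2$ for $t\ge0$ and $F(t)\le1/2$ for $t<0$. We have just shown that $\int I(F)\,dt\le\EE S<\infty$. This forces $F(t)\to1$ as $t\to\infty$ and $F(t)\to0$ as $t\to-\infty$. So $W$ is finite, which proves tightness.
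\end{proof}

Admissibility limits the rate at which the quantiles of $W$ can spread. Let $\gamma(u)=\EE[S\mid W=\psi(u)]$. This function is locally integrable, since $\EE\gamma(Z)=\EE S$.

\begin{lemma}\label{slope}
If $(W,S)$ is admissible then
\begin{equation}\label{spread}
 \psi(z')-\psi(z)\ \le\ \int_z^{z'}\gamma(u)\,du\qquad\text{for all } z<z'.
\end{equation}
In particular $\psi(0)$ is the only median of $W$, and $\psi$ is $1$-Lipschitz if $S\le1$.
\end{lemma}

\begin{proof}
Take $B=(\psi(z),\psi(z'))$ in (\ref{iso}). On $B$ we have $\Phi(z)\le F<\Phi(z')$, and $\psi(Z)\in B$ implies $z<Z<z'$. Hence
\[
 \big(\psi(z')-\psi(z)\big)\min_{[z,z']}\varphi\ \le\ \max_{[z,z']}\varphi\ \int_z^{z'}\gamma(u)\,du .
\]
Apply this on each cell of a partition of $[z,z']$ and let the mesh tend to zero.
\end{proof}

We can now say how the accuracy of the standard error controls the coverage of the interval. The case $\lambda=1$ of the next result shows that (\ref{stable}) implies (\ref{cover}).

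\begin{corollary}\label{coverage}
Suppose that the statistics are tame and that the distance from $S_n$ to $[\lambda,1]$ tends to $0$ in probability, where $0<\lambda\le1$. Let $m_n$ be a median of $T_n$. Then for every $z>0$,
\[
 \limsup_{n\to\infty}\ \PP(T_n-m_n\ge z\,\se_n)\ \le\ 1-\Phi(\lambda z),
\]
and the same holds for $m_n-T_n$. The bound is best possible for all $\lambda$ and $z$.
\end{corollary}

\begin{proof}
Take $b_n=m_n$, and pass to a subsequence along which the limsup is attained and $(W_n,S_n)\to(W,S)$. Then $\lambda\le S\le1$ and $0$ is a median of $W$. By Lemma~\ref{slope}, $\psi(0)=0$ and $\psi$ is $1$-Lipschitz. So the limsup is at most $\PP(W\ge zS)\le\PP(\psi(Z)\ge\lambda z)\le\PP(Z\ge\lambda z)$. For the other tail, replace $T$ by $-T$.

For sharpness, take $y>\lambda z$, and let $\psi$ vanish at $0$ and have slope $1$ below $y$ and slope $\lambda$ above $y$. The pair $(W,S)=(\psi(Z),\psi'(Z))$ satisfies (\ref{iso}) with equality, so it is a limit of tame statistics by Theorem~\ref{converse} below. It has $\PP(W>zS)\ge1-\Phi(y)$.
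\end{proof}

Three examples illustrate the hypotheses. Consider first the median of an even number of uniform observations on $[0,1]$, with $a_n=n^{-1/2}$. Here $S_n$ is $\frac12\sqrt{n(n-1)}$ times the central spacing, and the statistics are tame. In the limit $W$ is normal with $\sigma=\frac12$, and $S/\sigma$ is standard exponential (cf.\ Efron (1982)). Thus $\EE S^2=2\sigma^2$, and the Efron--Stein inequality is strict. Yet $\EE S=\sigma=\int I(F)\,dt$, so (\ref{iso}) is an equality.

Next take the maximum of the same observations, with $a_n=1/n$ and $b_n=1$. Then $S_n$ is uniformly integrable but $\Delta_n$ does not tend to $0$. In the limit $-W$ and $S$ are independent standard exponentials. Inequality (\ref{iso}) would require $u\ge I(u)$ on $(0,1)$, which is false for small $u$.

Finally take $T_n=\bar x+n^{-1/2}\,\mathrm{sgn}(\bar x)$ for standard normal data, with $a_n=n^{-1/2}$. Then $\Delta_n\to0$ and $S_n\to1$ in probability, but $W=Z+\mathrm{sgn}(Z)$ violates (\ref{spread}). So neither half of tameness can be dropped from Theorem~\ref{main}.

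\section{Functions of the mean}\label{mean}

Write $\bar q$ for the mean of a measure $q$ on $\RR$. The functional $T(q)=g(\bar q)$ has influence function $\phi_q(x)=g'(\bar q)(x-\bar q)$. When $g$ may depend on $n$, these functionals exhaust the possibilities left open by Theorem~\ref{main}.

\begin{theorem}\label{converse}
Let $p$ be any law on $\RR$ with mean $0$ and variance $1$, and let $(W,S)$ be admissible. There are $C^\infty$ functions $g_n$ such that the statistics $T(q)=g_n(\bar q)$ are tame on the scale $n^{-1/2}$,
\[
 \big(n^{1/2}T_n,\ v_{jack}^{1/2}\big)\ \longrightarrow\ (W,S)\quad\text{in law},
\]
and $\EE|v_{jack}-v_{ijack}|\to0$.
\end{theorem}

\begin{proof}
We first find smooth functions $g$, with $g'$ of compact support, such that the law of $(g(Z),|g'(Z)|)$ is arbitrarily close to that of $(W,S)$ and $\EE|g'(Z)|$ is arbitrarily close to $\EE S$. We use the zigzag construction familiar from the calculus of variations.

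Realize $(W,S)$ as $(\psi(Z),\kappa(Z,U))$, where $U$ is uniform on $[0,1]$ and independent of $Z$, and $\kappa(u,\cdot)$ is the quantile function of $S$ given $W=\psi(u)$. Then $\EE\kappa(u,U)=\gamma(u)$. Partition an interval $[-L,L]$ into short cells. On each cell $A=[u_0,u_1]$ choose a function $\beta\ge0$ such that $\beta(V)$ has the law of $\kappa(V,U)$ when $V$ is uniform on $A$ and independent of $U$. By (\ref{spread}),
\[
 \int_A\beta\ =\ \int_A\gamma\ \ge\ \psi(u_1)-\psi(u_0)\ \ge\ 0 .
\]
So some $y\in A$ satisfies $\int_{u_0}^y\beta-\int_y^{u_1}\beta=\psi(u_1)-\psi(u_0)$. Set $g'=\beta$ on $(u_0,y)$ and $g'=-\beta$ on $(y,u_1)$. Set $g'=0$ outside $[-L,L]$, and $g(-L)=\psi(-L)$.

Then $g=\psi$ at the endpoints of every cell. On $A$, both functions stay within $\int_A\gamma$ of $\psi(u_0)$. As the mesh tends to $0$, we have $\int_A\gamma\to0$ and $\max_A\varphi/\min_A\varphi\to1$, uniformly over the cells. By the choice of $\beta$, it follows that
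\[
 \EE\big[h(g(Z),|g'(Z)|)\,\one\{|Z|\le L\}\big]\ \longrightarrow\ \EE\big[h(W,S)\,\one\{|Z|\le L\}\big]
\]
for every bounded Lipschitz $h$, and also for $h(w,s)=s$. Taking $L$ large, and then approximating $g'$ in $L^1(\RR)$ by smooth functions of compact support, we obtain the required $g$.

Fix such a $g$ and let $T(q)=n^{-1/2}g(n^{1/2}\bar q)$, $a_n=n^{-1/2}$ and $b_n=0$. Put $Z_n=n^{1/2}\bar x$ and $e_i=n^{1/2}(x_i-\bar x)/(n-1)$. Then $W_n=g(Z_n)$ and
\[
 W_{ni}\ =\ g(Z_n-e_i)\ =\ W_n-g'(Z_n)e_i+O(e_i^2).
\]
Since $p$ has variance $1$, we have $\sum e_i^2\to1$ in $L^1$ and $\max|e_i|\to0$ in probability. Hence $\Delta_n$, $v_{jack}-g'(Z_n)^2$ and $v_{ijack}-g'(Z_n)^2$ tend to $0$ in probability. The last two also tend to $0$ in $L^1$, because both estimators are at most $\|g'\|_\infty^2\sum e_i^2$. So $(W_n,S_n)\to(g(Z),|g'(Z)|)$ in law, and $\EE S_n\to\EE|g'(Z)|$.

Now let $g$ run through an approximating sequence sufficiently slowly as $n\to\infty$. Then $\Delta_n\to0$ in probability, $\EE|v_{jack}-v_{ijack}|\to0$, $(W_n,S_n)\to(W,S)$ in law, and $\EE S_n\to\EE S$. The last two facts imply that $S_n$ is uniformly integrable.
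\end{proof}

Theorems~\ref{main} and~\ref{converse} together give the characterization announced in the Introduction. The last proof used admissibility only through (\ref{spread}), so (\ref{spread}) is equivalent to (\ref{iso}) when $\EE S<\infty$. In particular, the limit laws of $W_n$ for tame statistics with $S_n\to1$ are exactly the images of the standard normal law under nondecreasing $1$-Lipschitz maps.

Functions of a mean also account for all cases of equality. By a {\it normal sum} we mean a sequence $Z_n=\sum_{i=1}^n h_n(x_i)$ with $\EE h_n(x_1)=0$ and $\Var\,Z_n\to1$ that satisfies Lindeberg's condition.

\begin{theorem}\label{rigid}
Suppose that the statistics are tame and $(W_n,S_n)\to(W,S)$ in law. Let $J$ be a nonempty open interval on which $0<F<1$, and suppose that (\ref{iso}) is an equality for $B=J$. Then there is a normal sum $Z_n$ such that
\begin{equation}\label{events}
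 \one\{W_n\le t\}-\one\{\psi(Z_n)\le t\}\ \longrightarrow\ 0\quad\text{in probability}
\end{equation}
at every continuity point $t\in J$ of $F$. In particular, if $W$ is not constant and $\EE S=\int I(F)\,dt$, then $W_n-\psi(Z_n)\to0$ in probability.
\end{theorem}

\begin{proof}
By Theorem~\ref{main}, equality holds for all Borel subsets of $J$. Fix a continuity point $t\in J$, and put $u=F(t)$ and $z=\Phi^{-1}(u)$. The indicator $A=\one\{W_{nn}\le t\}$ is a symmetric function of $x_1,\dots,x_{n-1}$, and $u_n=\EE A\to u$. Let
\[
 \xi(x)=\EE[A\mid x_1=x]-u_n,\qquad \tau_n^2=(n-1)\,\EE\xi(x_1)^2\le1 .
\]

We first check Lindeberg's condition for $\xi$. Define $\xi_r$ in the same way as $\xi$, with $G_n=f_{t,r}(W_{nn})$ in place of $A$. Then $\xi_r(x_j)=\EE[d_j\mid x_j]$, so $(n-1)\EE|\xi_r|^3\to0$ by (\ref{cubes}). By Bessel's inequality,
\[
 \limsup_n\,(n-1)\EE(\xi-\xi_r)^2\ \le\ \limsup_n\,\EE(A-G_n)^2\ \le\ \PP(|W-t|\le r),
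\]
and the right side tends to $0$ with $r$. For every $\eta>0$ we have
\[
 \xi^2\one\{|\xi|>2\eta\}\ \le\ 4(\xi-\xi_r)^2+4|\xi_r|^3/\eta .
\]
Hence $n\,\EE[\xi^2\one\{|\xi|>2\eta\}]\to0$.

Next we show that
\begin{equation}\label{tau}
 \liminf_n\ \tau_n\ \ge\ I(u).
\end{equation}
Pass to a subsequence with $\tau_n\to\tau$. Let $0<s<1$, $k=\lfloor sn\rfloor$ and $Y=\EE[A\mid\F_k]-u_n$. The assumed equality gives
\[
 \EE\big[|f_{t,r}'(W)|S\big]\ =\ \int|f_{t,r}'(w)|\,I(F(w))\,dw
\]
for small $r$, and this tends to $I(u)$ as $r\to0$. So Lemma~\ref{limit} and the uniform continuity of $I$ imply that
\begin{equation}\label{upper}
 \limsup_n\ \EE I(u_n+Y)\ \le\ \sqrt{1-s}\ I(u)\ \le\ (1-s/2)\,I(u).
\end{equation}
Conditioning on $\F_k$ multiplies the variance of the Hoeffding component of $A$ of order $l$ by $\binom kl/\binom{n-1}l\le(k/(n-1))^l$. Thus $Y=L+R$, where $L=\sum_{i\le k}\xi(x_i)$, $R$ is orthogonal to $L$, and $\EE R^2\le s^2+o(1)$. By Lindeberg's theorem, $L$ converges in law to $\sqrt s\,\tau Z$. Since $|Y|\le1$, we have $|Y|^3\le8\min(|L|^3,1)+8R^2$. Therefore
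\[
 \limsup_n\EE Y^2\le s\tau^2+s^2,\qquad \limsup_n\EE|Y|^3\le Cs^{3/2},
\]
where $C$ denotes constants independent of $s$. Expand $I(u_n+y)$ to second order in $y$. The remainder is at most $C|y|^3$ on the whole range $0\le u_n+y\le1$, because $I$ is bounded and $u_n$ stays away from $0$ and $1$. As $\EE Y=0$ and $I''=-1/I$,
\[
 \liminf_n\ \EE I(u_n+Y)\ \ge\ I(u)-\frac{s\tau^2}{2I(u)}-Cs^{3/2}.
\]
Comparing this with (\ref{upper}) and letting $s\to0$ proves (\ref{tau}).

Now $Z_n^t=-\tau_n^{-1}\sum_{i<n}\xi(x_i)$ has variance $1$ and converges in law to $Z$. Also $\EE[Z_n^tA]=-\tau_n$. With $A'=\one\{Z_n^t\le z\}$ we find that
\[
 \EE\big[|z-Z_n^t|\,|A'-A|\big]\ =\ \EE\big[(z-Z_n^t)(A'-A)\big]\ =\ \varphi(z)-\tau_n+o(1).
\]
Since $\varphi(z)=I(u)$, this tends to $0$ by (\ref{tau}). Hence $\PP(A\ne A')\to0$.

It remains to see that one sum serves for every $t$. Let $t<t'$ be two continuity points in $J$, and let $z'=\Phi^{-1}(F(t'))$. The events $\{W_{nn}\le t\}$ and $\{W_{nn}>t'\}$ are disjoint, so $\PP(Z_n^t<z,\ Z_n^{t'}>z')\to0$. Every subsequential limit of $(Z_n^t,Z_n^{t'})$ is bivariate normal, and it charges this open quadrant unless its correlation is $1$. Thus $Z_n^t-Z_n^{t'}\to0$ in probability. Fix one value of $t$, and let $Z_n$ be $Z_n^t$ with the negligible $n$th summand added. Since $\psi(y)\le t$ exactly when $y\le\Phi^{-1}(F(t))$, and $W_{nn}-W_n\to0$ in probability, we obtain (\ref{events}).

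For the last assertion let $J$ be the interior of $\{0<F<1\}$. At continuity points outside $J$ we have $F\in\{0,1\}$, and (\ref{events}) is trivial. Applying (\ref{events}) on a fine finite grid of continuity points, and using the tightness of $W_n$, completes the proof.
\end{proof}

For an application, suppose that (\ref{stable}) holds, that $W_n=(T_n-m_n)/\EE\,\se_n$ converges in law, and that the probability in (\ref{cover}) tends to exactly $2\Phi(z)-1$ for a single $z>0$. Then $\PP(|\psi(Z)|<z)\le\PP(|Z|<z)$. As $\psi$ is $1$-Lipschitz and $\psi(0)=0$, it must be the identity on $[-z,z]$. Theorem~\ref{rigid} with $J=(-z,z)$ shows that $W_n$ and a normal sum, both truncated at $\pm z$, differ by $o_p(1)$. So the interval is exact only if the statistic is asymptotically linear throughout that range.

\section{Convex functionals}\label{convex}

Write $qf=\int f\,dq$. Let $\C$ be a class of measurable functions on $\X$, each with $\sup f-\inf f\le1$, and suppose that
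\begin{equation}\label{sup}
 T(q)\ =\ \sup_{f\in\C}\ qf
\end{equation}
is finite. We call $T$ a {\it convex functional with bounded influence}. Examples are the Kolmogorov distance from a fixed law, the Wasserstein distance $W_1$ from a fixed law on a compact space of diameter $1$, and the negative of the minimal risk for a loss with values in $[0,1]$. No bound on the size of $\C$ is imposed.

We assume that at $q=\e_n$ the supremum is attained by some $\hat f$, and we put $\phi_{\e_n}=\hat f-\e_n\hat f$. This agrees with the usual influence function at the data points whenever $T$ is differentiable in their weights. We take $v_{ijack}$ and the suprema over $\C$ below to be measurable, as they can be when $\C$ is countable. Let $\e_j$ be the empirical measure of $x_1,\dots,x_j$, and let $\mu_j=\EE T(\e_j)$.

\begin{theorem}\label{almost}
Fix a convex functional $T$ with bounded influence and a law $p$, and let $m_n$ be a median of $T_n$. There is a set $E$ of integers with $\sum_{n\in E}1/n<\infty$ such that, as $n\to\infty$ outside $E$,
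\[
 \EE|v_{jack}-v_{ijack}|\ \longrightarrow\ 0
\]
and, for all $z,\eta>0$ and with $v$ equal to either estimator,
\[
 \limsup\ \PP\big(n^{1/2}(T_n-m_n)\ge z\,v^{1/2}+\eta\big)\ \le\ 1-\Phi(z).
\]
\end{theorem}

For convex functions of a Gaussian vector, the analogous tail bound follows directly from isoperimetry. In product spaces, the convex distance inequality of Talagrand (1995) gives sub-Gaussian bounds of a related type. The point here is that the exact normal tail holds with the variance estimated from the data. The theorem rests on two propositions.

\begin{proposition}\label{gap}
The jackknife bias estimate $\beta_n=(n-1)(T_{n\cdot}-T_n)$ is nonnegative, and
\[
 |v_{jack}-v_{ijack}|\ \le\ 3\beta_n+\frac1{n-1}.
\]
\end{proposition}

\begin{proof}
Let $P_i=(n-1)(T_n-T_{ni})$ and $\phi_i=\phi_{\e_n}(x_i)$. For every $f$ we have $(n-1)(\e_nf-\e_{ni}f)=f(x_i)-\e_nf$. Hence $|P_i|\le1$ and $|\phi_i|\le1$. Also $P_i\le\phi_i$, because $T_{ni}\ge\e_{ni}\hat f$. The average of the $\phi_i-P_i$ is $-P_\cdot=\beta_n$, so $0\le\beta_n\le1$. Now
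\[
 \frac{n-1}n\,v_{jack}-v_{ijack}\ =\ \frac1n\sum_i(P_i^2-\phi_i^2)-\beta_n^2 .
\]
The result follows from $|P_i^2-\phi_i^2|\le2(\phi_i-P_i)$ and $v_{jack}\le n/(n-1)$.
\end{proof}

Since $\EE\beta_n=(n-1)(\mu_{n-1}-\mu_n)$, the sequence $\mu_j$ is nonincreasing. In the next proposition $T$ and $p$ may depend on $n$, and the $\mu_j$ refer to the $n$th functional and the $n$th law.

\begin{proposition}\label{onesided}
Suppose that there are integers $k_n$ with
\begin{equation}\label{drift}
 n^{-1/2}(n-k_n)\to\infty\qquad\text{and}\qquad n^{1/2}(\mu_{k_n}-\mu_n)\to0 .
\end{equation}
Then for all $z,\eta>0$,
\[
 \limsup_{n\to\infty}\ \PP\big(n^{1/2}(T_n-m_n)\ge z\,(v_{ijack}+\eta^2)^{1/2}\big)\ \le\ 1-\Phi(z).
\]
\end{proposition}

\begin{proof}
By increasing $k_n$ we may assume that $k_n/n\to1$. We studentize inside the supremum, in order to get a statistic whose standard error is asymptotically at most $1$. Let $\chi$ be a smooth function with $0\le\chi'\le1$, with $\chi'$ of compact support, and with $\chi(r)=r$ on $[0,z]$. Put
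\[
 \sigma(q,f)=(\Var_qf+\eta^2)^{1/2},\qquad
 \rho(q,f)=\frac{n^{1/2}(qf-m_n)}{\sigma(q,f)},
\]
and let $R(q)=\sup_{f\in\C}\chi(\rho(q,f))$. The event in the proposition implies that $R(\e_n)\ge z$.

Implied constants below depend only on $\chi$ and $\eta$. If $q$ and $q'$ are within $\theta$ in total variation, then $|\Var_qf-\Var_{q'}f|\le3\theta$, so $\log\sigma(q,f)-\log\sigma(q',f)=O(\theta)$. Since $r\chi'(r)$ is bounded, it follows that
\begin{equation}\label{perturb}
 \chi(\rho(q',f))\ =\ \chi\Big(\rho(q,f)+\frac{n^{1/2}(q'f-qf)}{\sigma(q,f)}\Big)+O(\theta),
\end{equation}
uniformly in $f\in\C$.

We first compare the sample sizes $j$ and $n$, where $k_n\le j\le n$. Given the data, let $q'$ be the empirical measure of a random subsample of size $j$, drawn without replacement. It is within $(n-j)/n$ of $\e_n$ in total variation. For each $f$, the conditional mean square of $n^{1/2}(q'f-\e_nf)$ is at most $(n-j)/j$, which tends to $0$. Apply this to $\hat f$, and, using (\ref{perturb}), to an $f$ that comes within $1/n$ of attaining $R(\e_n)$. As $(\e_n,q')$ has the law of $(\e_n,\e_j)$, we obtain
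\begin{equation}\label{sub}
 n^{1/2}\,\EE\big(T_n-T(\e_j)\big)_+\to0,\qquad \EE\big(R(\e_n)-R(\e_j)\big)_+\to0,
\end{equation}
uniformly in $j$. With (\ref{drift}), the first relation gives $n^{1/2}\EE|T(\e_j)-T_n|\to0$. On the event $T_n\le m_n$ we have $R(\e_j)\le n^{1/2}|T(\e_j)-T_n|/\eta$. Thus, for any choice of $j=j_n$,
\begin{equation}\label{half}
 \liminf_n\ \PP(R(\e_j)\le\zeta)\ \ge\ 1/2\qquad\text{for every }\zeta>0 .
\end{equation}

Next we jackknife $R$ at a sample size $j$ with $k_n<j\le n$. The numbers
\[
 e_i(f)\ =\ \frac{n^{1/2}(f(x_i)-\e_jf)}{(j-1)\,\sigma(\e_j,f)},\qquad i=1,\dots,j,
\]
are $O(n^{-1/2})$, sum to $0$, and satisfy $\sum_ie_i(f)^2\le nj/(j-1)^2=1+o(1)$. By (\ref{perturb}) and Taylor's formula,
\[
 \chi(\rho(\e_{ji},f))\ =\ \chi(\rho(\e_j,f))-\chi'(\rho(\e_j,f))\,e_i(f)+O(1/n),
\]
uniformly in $f$. Hence $R(\e_{ji})-R(\e_j)=O(n^{-1/2})$. Choosing an $f$ that comes within $1/n$ of attaining $R(\e_j)$, we may write
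\[
 R(\e_{ji})-R(\e_j)\ =\ -c\,e_i(f)-C/n+D_{ji},
\]
where $0\le c\le1$, $C$ is a constant, and $0\le D_{ji}=O(n^{-1/2})$. So the jackknife standard error of $R(\e_j)$ is at most
\begin{equation}\label{seR}
 \Big(\sum_ie_i(f)^2\Big)^{1/2}+\Big(\sum_iD_{ji}^2\Big)^{1/2}\ \le\ 1+o(1)+O\big((n^{1/2}D_{j\cdot})^{1/2}\big).
\end{equation}
The average $D_{j\cdot}$ does not depend on the choice of $f$, and
\[
 \EE D_{j\cdot}\ =\ \EE R(\e_{j-1})-\EE R(\e_j)+C/n .
\]
The sum of these expectations over $k_n<j\le n$ telescopes and is at most $2\|\chi\|_\infty+C$. By (\ref{drift}) we can therefore choose $j=j_n$ with $n^{1/2}\EE D_{j\cdot}\to0$.

By (\ref{seR}), the statistics $R(\e_{j_n})$ are tame on the scale $1$, and each subsequential limit $(W,S)$, taken without centering, has $S\le1$. By (\ref{half}), $\PP(W\le0)\ge1/2$, so $\psi(0)\le0$. Theorem~\ref{main} and Lemma~\ref{slope} now give $\PP(W\ge y)\le1-\Phi(y)$ for all $y>0$. In view of (\ref{sub}),
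\[
 \limsup_n\ \PP(R(\e_n)\ge z)\ \le\ \limsup_n\ \PP(R(\e_{j_n})\ge y)\ \le\ 1-\Phi(y)
\]
for $0<y<z$. Let $y\to z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{almost}]
The differences $\mu_{j-1}-\mu_j$ are nonnegative, and they are summable because $\mu_j\ge T(p)$. So Proposition~\ref{gap} gives
\[
 \sum_n n^{-1}\,\EE|v_{jack}-v_{ijack}|\ <\ \infty .
\]
For a positive integer $L$ put $k(n,L)=n-\lceil L\sqrt n\,\rceil$. For $n$ so large that $k(n,L)\ge n/2$, let $\alpha_{n,L}=n^{1/2}(\mu_{k(n,L)}-\mu_n)$. A given $j$ lies in $(k(n,L),n]$ for only $O(L\sqrt j\,)$ such values of $n$, all at least $j$. Hence $\sum_n\alpha_{n,L}/n<\infty$. It follows that the set
\[
 E_L\ =\ \big\{n:\ \alpha_{n,L}+\EE|v_{jack}-v_{ijack}|>1/L\big\}
\]
has summable reciprocals. Choose $n_1<n_2<\cdots$ so large that the reciprocals of the elements of $E_L\cap[n_L,\infty)$ sum to at most $2^{-L}$, and let $E=\bigcup_L\big(E_L\cap[n_L,n_{L+1})\big)$.

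Outside $E$ we have $\EE|v_{jack}-v_{ijack}|\to0$, and (\ref{drift}) holds with $k_n=k(n,L)$ for $n_L\le n<n_{L+1}$. Since $zv^{1/2}+\eta\ge z(v+\eta^2/z^2)^{1/2}$, Proposition~\ref{onesided} gives the tail bound for $v_{ijack}$. The bound for $v_{jack}$ follows because $\eta$ is arbitrary.
\end{proof}

The exceptional set has density zero, but it cannot be omitted. Let $p$ be uniform on $[0,1]$ and let $N_l=(l+1)!$ for $l\ge1$. Let $\C$ consist of the functions $\one_A-1+\pi(A)/N_l$, where $l\ge1$, $A$ is a set of $N_l-1$ points, and $\pi(A)\in\{0,1\}$ is the parity of the number of those points in $[0,\frac12]$. At $n=N_l$ the supremum (\ref{sup}) equals $1/N_{l+1}$. It is attained only by functions that are constant on the sample, so $v_{ijack}=0$. However, about half of the $T_{ni}$ equal $1/n$ and the rest equal $1/N_{l+1}$. Along these sample sizes, $v_{jack}\to1/4$ in probability.

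\section*{References}
\begin{list}{}{\leftmargin=2em \itemindent=-2em \itemsep=0pt}\small

\item Barthe, F. and Maurey, B. (2000). Some remarks on isoperimetry of Gaussian type. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 36}, 419--434.

\item Beran, R. (1984). Jackknife approximations to bootstrap estimates. {\it Ann. Statist.} {\bf 12}, 101--118.

\item Bobkov, S. G. (1997). An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. {\it Ann. Probab.} {\bf 25}, 206--214.

\item Bobkov, S. G. and G\"otze, F. (1999). Discrete isoperimetric and Poincar\'e-type inequalities. {\it Probab. Theory Related Fields} {\bf 114}, 245--277.

\item Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space. {\it Invent. Math.} {\bf 30}, 207--216.

\item Boucheron, S., Lugosi, G. and Massart, P. (2003). Concentration inequalities using the entropy method. {\it Ann. Probab.} {\bf 31}, 1583--1614.

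\item Bousquet, O. and Houdr\'e, C. (2019). Iterated jackknives and two-sided variance inequalities. arXiv:1912.12776.

\item Carlen, E. A. and Kerce, C. (2001). On the cases of equality in Bobkov's inequality and Gaussian rearrangement. {\it Calc. Var. Partial Differential Equations} {\bf 13}, 1--18.

\item Efron, B. (1982). {\it The Jackknife, the Bootstrap and Other Resampling Plans}. SIAM.

\item Efron, B. and Stein, C. (1981). The jackknife estimate of variance. {\it Ann. Statist.} {\bf 9}, 586--596.

\item Eldan, R. (2015). A two-sided estimate for the Gaussian noise stability deficit. {\it Invent. Math.} {\bf 201}, 561--624.

\item Giordano, R., Stephenson, W., Liu, R., Jordan, M. I. and Broderick, T. (2019). A Swiss army infinitesimal jackknife. {\it AISTATS}; arXiv:1806.00550.

\item Gottlieb, A. D. (2003). Asymptotic equivalence of the jackknife and infinitesimal jackknife variance estimators for some smooth statistics. arXiv:math/0301363.

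\item Hansen, B. E. (2022). Jackknife standard errors for clustered regression. Preprint, since accepted by {\it Rev. Econ. Stud.}

\item Jaeckel, L. A. (1972). The infinitesimal jackknife. Bell Laboratories Memorandum MM 72-1215-11.

\item Juergens, J. R. (2025). Jackknife variance estimation for H\'ajek-dominated generalized U-statistics. arXiv:2509.12356.

\item Mossel, E. and Neeman, J. (2015). Robust dimension free isoperimetry in Gaussian space. {\it Ann. Probab.} {\bf 43}, 971--991.

\item Parr, W. C. (1985). Jackknifing differentiable statistical functionals. {\it J. Roy. Statist. Soc. B} {\bf 47}, 56--66.

\item Rhee, W. T. and Talagrand, M. (1986). Martingale inequalities and the jackknife estimate of variance. {\it Statist. Probab. Lett.} {\bf 4}, 5--6.

\item Shao, J. (1993). Differentiability of statistical functionals and consistency of the jackknife. {\it Ann. Statist.} {\bf 21}, 61--75.

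\item Shao, J. and Wu, C. F. J. (1989). A general theory for jackknife variance estimation. {\it Ann. Statist.} {\bf 17}, 1176--1197.

\item Sudakov, V. N. and Tsirelson, B. S. (1974). Extremal properties of half-spaces for spherically invariant measures. {\it Zap. Nauchn. Sem. LOMI} {\bf 41}, 14--24.

\item Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. {\it Publ. Math. IH\'ES} {\bf 81}, 73--205.

\end{list}

\end{document}
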